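# A Progressive Newton Algorithm with Nearly Optimal Initial Tolerance for Gaussian Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate an initial guess must be to recover the planted solution of a random inverse singular value problem. The problem has $n$ parameters and standard Gaussian $m\times n$ basis matrices, with $n\le m=O(n)$. The planted solution is uniform in $[0,1]^n$, and the guess perturbs each of its entries at random by at most $\beta$. We propose a Newton algorithm that imposes the singular values gradually. If $\beta\le n^{-1/2}(\log n)^{-C}$, then with high probability it converges to the planted solution, quadratically after $O(\log n)$ steps. The exponent is optimal: if $\beta\ge Cn^{-1/2}$, then every algorithm fails to recover that solution with high probability. We also consider the Cayley-free two-step algorithm of Fan, Shen, Luo and Lou, started with the exact inverse Jacobian. Its approximate singular vectors blow up with high probability whenever $n^{-1}(\log n)^{C}\le\beta\le n^{-1/2}(\log n)^{-C}$.

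## 1. Introduction

An inverse singular value problem (ISVP) asks for a structured matrix with prescribed singular values. Such problems occur, for example, in circuit theory and tomography; see the references in [7]. Given real $m\times n$ matrices $A_0,\dots,A_n$ with $m\ge n$, put
$$A(c):=A_0+\sum_{j=1}^nc_jA_j,\qquad c\in\mathbb R^n.$$
Let $\sigma_1(c)\ge\dots\ge\sigma_n(c)$ be the singular values of $A(c)$, with unit singular vectors $u_i(c)$ and $v_i(c)$. The following formulation is due to Chu [6].

**Problem 1.1 (ISVP).** Given $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find a zero of $f(c):=(\sigma_i(c)-\sigma_i^*)_{i=1}^n$.

Where $\sigma_i(c)$ is simple and positive, $f_i$ is analytic and $[f'(c)]_{ij}=u_i(c)^TA_jv_i(c)$. Chu's Newton-type method [6] and the Ulm-like method of Vong, Bai and Jin [15] converge quadratically near a nonsingular solution. Cubic root-convergence is attained by the two-step methods of Ma [10, 11]. It is also attained by the algorithm of Fan, Shen, Luo and Lou [7], which uses Aishima's refinement [1] in place of Cayley transforms.

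These results are local. The globalized methods of Ma and Bai [12] and of Yu, Wang, Shen and Li [16] converge under nonsingularity assumptions at an accumulation point. Those theorems do not specify which solution is reached. For random symmetric inverse eigenvalue problems, Candogan, Soh and Chandrasekaran [4] recover a planted solution by convex relaxation when there are fewer than about $\log n$ parameters.

The experiments in [7], following [15], plant a solution in a random problem and perturb it by an amount $\beta$. The values of $\beta$ used in their comparison fall from $10^{-3}$ to $10^{-5}$ as $n$ grows from $60$ to $300$. This suggests a question: **how small must $\beta$ be, and does the restriction come from the problem or from the algorithm?** We study the same experiment, with Gaussian instead of uniform matrix entries.

**Model 1.1.** Fix $\gamma\ge1$ and let $n\le m\le\gamma n$. The entries of $A_0,\dots,A_n$ are standard Gaussian, $c^*$ is uniform in $[0,1]^n$, and $\omega$ is uniform in $[-1,1]^n$, all independently. The prescribed singular values are $\sigma_i^*:=\sigma_i(c^*)$. The initial guess is $c^0:=c^*+\beta\|c^*\|_\infty\,\omega$.

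Our purpose is to show that the critical size of $\beta$ in this model is $n^{-1/2}$, up to logarithms, and that the algorithm of [7] falls short of it. There is a constant $C=C(\gamma)$ such that each of the following holds with probability tending to one.

- If $\beta\le n^{-1/2}(\log n)^{-C}$, then Algorithm 1 below converges to $c^*$ (Theorem 3.1).
- If $\beta\ge Cn^{-1/2}$, then any given algorithm, whatever its cost, fails to recover $c^*$ (Theorem 4.1).
- If $n^{-1}(\log n)^C\le\beta\le n^{-1/2}(\log n)^{-C}$, then the first Newton step increases the error. Moreover, the approximate singular vectors in the algorithm of [7], with $B_0=f'(c^0)^{-1}$, grow doubly exponentially (Theorem 4.2).

We know of no earlier determination of this exponent. The impossibility result concerns the planted solution and does not exclude finding another one. All results are asymptotic and assume exact arithmetic. We do not optimize the logarithms, and we report no numerical tests.

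Section 2 presents the algorithm, Section 3 proves its convergence, and Section 4 proves the two negative results.

## 2. The Proposed Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$-th largest singular value of $M$ is $s_j(M)$, and $\mathbf 1_i$ is a coordinate vector. Put $\ell:=\log n$.

The letter $C$ denotes constants depending only on $\gamma$. **The notation $a\lesssim b$ means $a\le\ell^Cb$ for all large $n$.** For symmetric matrices it refers to the positive semidefinite order. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

We abbreviate $\sigma_i:=\sigma_i^*$ and set $\sigma_a:=0$ for $n<a\le m$. Let $\sigma:=(\sigma_i)_{i\le n}$ and $\Sigma:=\operatorname{diag}(\sigma)\in\mathbb R^{m\times n}$. In Model 1.1, $\sigma_1>\dots>\sigma_n>0$ almost surely.

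We first recall three features of the Cayley-free algorithm [7, Algorithm 2] with $B_0=f'(c^0)^{-1}$.

**(F1)** It starts from the orthogonal singular vector matrices $U_0,V_0$ of $A(c^0)$ and the Newton point $\bar c^0:=c^0-f'(c^0)^{-1}f(c^0)$.

**(F2)** It forms $\overline V_0=V_0(I-\overline Y_0)$, where, with $W:=U_0^TA(\bar c^0)V_0$,
$$[\overline Y_0]_{ij}=\frac{\sigma_iW_{ij}+\sigma_jW_{ji}}{\sigma_i^2-\sigma_j^2},\qquad i\ne j.$$

**(F3)** Each update $V_k\to\overline V_k$ and $\overline V_k\to V_{k+1}$ has the form $V\mapsto V(I-Y)$ with $Y+Y^T=V^TV-I$.

Our algorithm is motivated by the following heuristic. At distance $\rho$ from $c^*$, the linearization error of $f$ has norm about $\rho^2\sqrt n$. The inverse Jacobian roughly preserves the length of a typical vector, so a full Newton step needs $\rho\ll n^{-1/2}$.

Suppose instead that we omit $k$ equations and choose the solution nearest to $c^0$. An initial error of norm $\varepsilon$ then survives only in a $k$-dimensional null space, so $\rho\approx\varepsilon\sqrt{k/n}$. The linearization error now contributes about $\rho^2\sqrt{n/k}=\varepsilon\rho$. This is harmless as soon as $\varepsilon\ll1$, so we may halve $k$ and repeat.

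The equations to postpone are those of the worst separated singular values. Define
$$\kappa_i:=1+\frac1{\sigma_i}+\sum_{a\le m,\ a\ne i}\frac1{|\sigma_i-\sigma_a|},\qquad 1\le i\le n.$$

**Algorithm 1 (The progressive Newton algorithm).**

1. Given $c^0$, let $k_t:=\lfloor n/2^t\rfloor$. Let $\mathcal I_t$ consist of the $n-k_t$ indices with the smallest $\kappa_i$, ties being broken by index.
2. For $t=1,2,\dots$, compute the singular vectors of $A(c^{t-1})$ and set
$$c^t:=\arg\min\big\{\|c-c^0\|:\ u_i(c^{t-1})^TA(c)\,v_i(c^{t-1})=\sigma_i\ \text{ for all } i\in\mathcal I_t\big\}.$$

The constraints are the linearizations of $f_i=0$ at $c^{t-1}$. From step $T:=\lfloor\log_2n\rfloor+1$ onward, the algorithm is Newton's method. It does not need to know $\beta$. For dense data, the cost of a step is dominated by the $O(mn^3)$ operations that form the Jacobian, as in [7].

Anchoring every step at $c^0$ comes from Bakushinskii's iteratively regularized Gauss–Newton method [2]. Regularizing Newton's method by projection is also an established idea [8].

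## 3. Convergence Analysis

In this section the matrices are as in Model 1.1, while $c^*$ and $c^0$ are arbitrary deterministic vectors with
$$\sqrt n/2\le\|c^*\|\le\sqrt n.\tag{3.1}$$
All estimates are uniform in these vectors. Since (3.1) holds w.h.p. in Model 1.1, the results apply there by conditioning. Put $e_t:=c^t-c^*$ and $\varepsilon:=\|e_0\|$.

We use symmetrization and the Sudakov–Fernique inequality [14], together with the following known facts. The second bound in (i) is from [13], (iii) is from [5], and the rest can be found in [14].

**Lemma 3.1.**

(i) Let $Z$ be a $p\times q$ standard Gaussian matrix, $p\le q$. With probability at least $1-2e^{-u^2/2}$, its singular values lie within $\sqrt p+u$ of $\sqrt q$. Moreover,
$$\mathbb P\big(s_p(Z)\le\delta(\sqrt q-\sqrt{p-1})\big)\le(C\delta)^{q-p+1}+e^{-q/C}.$$

(ii) Let $g\in\mathbb R^p$ be centered Gaussian with covariance at most $I$, or uniform on the sphere of radius $\sqrt p$. For a fixed matrix $E$,
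$$\mathbb P(\|Eg\|>\|E\|_F+u\|E\|)\le2e^{-u^2/C}.$$

(iii) A nonzero polynomial $\phi$ of degree at most four in Gaussian variables satisfies $\mathbb P(|\phi|\le\delta\,\mathbb E|\phi|)\le C\delta^{1/4}$.

We next choose coordinates. Put $N:=1+\|c^*\|^2$, $g_0:=c^*/N$ and $w:=c^*/\|c^*\|$. Fix a singular value decomposition $A(c^*)=U_*\Sigma V_*^T$. For $\alpha=(a,b)$, let $g_\alpha\in\mathbb R^n$ list the $(a,b)$ entries of
$$U_*^T\big(A_j-[g_0]_jA(c^*)\big)V_*,\qquad j=1,\dots,n.$$
The matrices in parentheses are uncorrelated with $A(c^*)$, hence independent of it. Thus these $g_\alpha$ are independent $\mathcal N(0,I-c^*c^{*T}/N)$ vectors, independent of $\sigma$. Also, $\sigma/\sqrt N$ is the vector of singular values of a standard Gaussian matrix.

Let $\mathcal X:=\mathbb R\oplus\mathbb R^{m\times n}$. We regard its elements $x=(x_0,X)$ as Euclidean vectors. Define $G:\mathbb R^n\to\mathcal X$ by $[Ge]_\alpha:=\langle g_\alpha,e\rangle$, including $\alpha=0$. If $Ge=(x_0,X)$, then $U_*^TA(c^*+e)V_*=(1+x_0)\Sigma+X$. Hence
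$$f(c^*+e)=Je+\Psi(Ge),\tag{3.2}$$
where the $i$-th row of $J=f'(c^*)$ is $g_{(i,i)}+\sigma_ig_0$, and
$$\Psi_i(x):=s_i\big((1+x_0)\Sigma+X\big)-(1+x_0)\sigma_i-X_{ii}.$$

The next lemma controls the gaps $d_l:=\sigma_l-\sigma_{l+1}$, $l<n$. An estimate related to (3.4), for symmetric Gaussian matrices, appears in [3].

**Lemma 3.2.** W.h.p.,
$$\sigma_1\le Cn,\qquad\sigma_{\lceil3n/4\rceil}\ge n/C,\qquad\|\kappa\|\lesssim\sqrt n,\qquad\min_ld_l\le\ell/\sqrt n.$$

*Proof.* Lemma 3.1(i) and interlacing give the first two bounds, and also $\sigma_n\gtrsim m-n+1$.

Put $a:=m-n$. On the chamber $\tau_1>\dots>\tau_n>0$, the density $p$ of $\tau:=\sigma/\sqrt N$ is proportional to $\pi(\tau)e^{-\|\tau\|^2/2}$, where
$$\pi(\tau):=\prod_{i<j}(\tau_i^2-\tau_j^2)\prod_i\tau_i^a.$$
Write $\tau_l=\mu+b$ and $\tau_{l+1}=\mu-b$. The factors involving this pair are $4\mu b$, $(\mu^2-b^2)^a$, $e^{-\mu^2-b^2}$ and $((\tau_j-\mu)^2-b^2)((\tau_j+\mu)^2-b^2)$. Therefore
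$$p/b\ \text{ is nonincreasing in } b\ \text{ when }\mu\text{ and the other }\tau_j\text{ are fixed}.\tag{3.3}$$

Let $\Phi_l$ be the integral of the inward normal derivative of $p$ over the wall $\tau_l=\tau_{l+1}$. By (3.3), $\mathbb P(\tau_l-\tau_{l+1}\le\delta)\le\Phi_l\delta^2/4$.

The first product in $\pi$ is harmonic, and the cross terms in $\Delta\pi$ cancel in pairs. So $\Delta\pi=a(a-1)\pi\sum_i\tau_i^{-2}\ge0$. Since $\pi$ is homogeneous of degree $mn-n$ and $\mathbb E\|\tau\|^2=mn$,
$$\int\Delta p\ \ge\ -2(mn-n)+mn-n\ \ge\ -mn.$$
The inward derivative on the wall $\tau_n=0$ is nonnegative. The divergence theorem therefore gives $\sum_l\Phi_l\le mn$, and so
$$\mathbb E\,\#\{l:d_l\le\delta\}\le Cn\delta^2.\tag{3.4}$$
Hence $\min_ld_l\ge1/n$ w.h.p., and $\mathbb E\sum_{l:\,d_l\ge1/n}d_l^{-2}\le Cn\ell$. It follows that $\sum_ld_l^{-2}\lesssim n$ w.h.p.

For $i<j\le n$, the harmonic mean inequality gives $(\sigma_i-\sigma_j)^{-1}\le(j-i)^{-2}\sum_{i\le l<j}d_l^{-1}$. Thus
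$$\kappa_i\le1+\frac{m-n+1}{\sigma_n}+C\sum_l\frac{d_l^{-1}}{1+|i-l|}.$$
Young's convolution inequality now yields $\|\kappa\|\lesssim\sqrt n$.

For the last bound, condition on the midpoints $\mu_l:=(\sigma_{2l-1}+\sigma_{2l})/2$, and on $\sigma_n$ if $n$ is odd. For $l<\lfloor n/2\rfloor$, the half-gap $b_l:=d_{2l-1}/2$ is at most $D_l:=\mu_l-\mu_{l+1}$. By (3.3), given also all other half-gaps, $b_l\le\delta$ has probability at least $\min\{1,\delta^2/D_l^2\}$. So all the $b_l$ exceed $\delta$ with conditional probability at most $\exp(-\delta^2\sum_lD_l^{-2})$. W.h.p. $\sum_lD_l\le Cn$, and then $\sum_lD_l^{-2}\ge n/C$ by Jensen's inequality. Take $\delta=\ell/(2\sqrt n)$. ∎

Our perturbations will be far larger than the gaps in spectral norm, so we need an entrywise perturbation bound. Put
$$p_{i0}:=1,\qquad p_{i\alpha}:=\frac1{(1+|i-a|)(1+|i-b|)}\quad\text{for }\alpha=(a,b).$$
Then
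$$\sum_\alpha p_{i\alpha}\lesssim1,\qquad\sum_ip_{i\alpha}\le C\quad(\alpha\ne0).\tag{3.5}$$

**Lemma 3.3.** Let $\|x\|_\infty\le1/(64\kappa_i)$. Then the $i$-th singular value of $(1+x_0)\Sigma+X$ is simple and positive, and
$$\sum_{\alpha'}|\partial_\alpha\partial_{\alpha'}\Psi_i(x)|\le C\kappa_ip_{i\alpha},\tag{3.6}$$
$$\big|(D^2\Psi_i(x)-D^2\Psi_i(0))[\xi,\xi']\big|\le C\kappa_i^2\|x\|_\infty\|\xi\|_\infty\|\xi'\|_\infty.\tag{3.7}$$
Moreover, $\Psi_i(0)=0$, $D\Psi_i(0)=0$, and
$$\tfrac12D^2\Psi_i(0)[x,x]=\sum_{j\le n,\ j\ne i}\left(\frac{(X_{ij}+X_{ji})^2}{4(\sigma_i-\sigma_j)}+\frac{(X_{ij}-X_{ji})^2}{4(\sigma_i+\sigma_j)}\right)+\sum_{a>n}\frac{X_{ai}^2}{2\sigma_i}.\tag{3.8}$$

*Proof.* First let $x_0=0$, and let $X$ be complex with $\tau:=\|X\|_\infty\le1/(16\kappa_i)$. Use the orthonormal basis consisting of $(\mathbf 1_a,\pm\mathbf 1_a)/\sqrt2$ for $a\le n$ and $(\mathbf 1_a,0)$ for $a>n$. In this basis,
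$$\begin{pmatrix}0&\Sigma+X\\(\Sigma+X)^T&0\end{pmatrix}$$
becomes $\Lambda+W$, with $\Lambda$ diagonal and $\|W\|_\infty\le\tau$. Let $o$ index the eigenvalue $\sigma_i$, and put $\delta_q:=|\sigma_i-\Lambda_{qq}|$ for $q\ne o$. Then $\delta_q\ge1/\kappa_i$ and $\sum_q\delta_q^{-1}\le2\kappa_i$.

Let a prime denote deletion of row and column $o$. For $|s-\sigma_i|\le1/(2\kappa_i)$, the absolute row sums of $W'(s-\Lambda')^{-1}$ are at most $4\kappa_i\tau<1/2$. Hence
$$z(s):=(s-\Lambda'-W')^{-1}(W_{qo})_{q\ne o}$$
exists, with $|z_q|\le4\tau/\delta_q$ and $\sum_q|z_q|\le1/2$.

The Schur complement $s-\sigma_i-W_{oo}-\sum_qW_{oq}z_q(s)$ differs from $s-\sigma_i$ by at most $2\tau$. By Rouché's theorem, the disc contains exactly one eigenvalue $s(X)$. It is simple and holomorphic in $X$, has eigenvector $(1,z)$, and satisfies $|s(X)-\sigma_i|\le2\tau$. For real $X$ it stays simple along the segment from $0$ to $X$, so $s(X)=s_i(\Sigma+X)$. Expanding the Schur complement gives (3.8).

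Write the eigenvector as $(u,v)$ in the original coordinates. Then $\partial s/\partial X_{ab}=2u_av_b/(1+z^Tz)$. The definition of $\kappa_i$ implies $\kappa_i|\sigma_i-\sigma_a|\ge|i-a|$. Hence $|u_a|,|v_a|\le C/(1+|i-a|)$.

Now $\Psi_i(x)=(1+x_0)\big(s(X/(1+x_0))-\sigma_i\big)-X_{ii}$ is holomorphic on the polydisc $\|x\|_\infty\le1/(32\kappa_i)$, where $|\Psi_i|\le C/\kappa_i$. On the polydisc of radius $1/(48\kappa_i)$ we have $|\partial_\alpha\Psi_i|\le Cp_{i\alpha}$ for all $\alpha$, the case $\alpha=0$ being Cauchy's estimate. Further applications of Cauchy's estimate give (3.6) and (3.7). ∎

We now introduce norms adapted to step $t$, where $1\le t\le T$. We usually omit the subscript $t$. Put
$$K:=k_t+1,\qquad\theta:=\sqrt{K/n},\qquad\lambda:=K/\sqrt n.$$
Note that $K_{t-1}\le2K_t$. At least $K$ entries of $\kappa$ are as large as $\kappa_{\max}:=\max_{i\in\mathcal I}\kappa_i$. So, by Lemma 3.2,
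$$\kappa_{\max}\le\|\kappa\|/\sqrt K\lesssim1/\theta.\tag{3.9}$$

Let $J_{\mathcal I}$ consist of the rows of $J$ indexed by $\mathcal I$, and let $\Pi$ be the orthogonal projector onto its kernel. Define
$$R:=(J_{\mathcal I}^TJ_{\mathcal I})^{1/2}+\lambda\Pi,\qquad L:=(J_{\mathcal I}J_{\mathcal I}^T)^{1/2},\qquad\mathcal K:=\begin{pmatrix}KI&J_{\mathcal I}^T\\J_{\mathcal I}&0\end{pmatrix}.$$
For $d\in\mathbb R^n$ and $y\in\mathbb R^{\mathcal I}$, set
$$|d|^2:=\frac{d^TRd}\lambda,\qquad|y|^2:=\frac{y^TLy}{n\lambda},\qquad|(d,y)|:=|d|+|y|.$$
Dual norms are written $|\cdot|_*$. At level $0$ we take $K_0=n+1$ and $R_0=\lambda_0I$, so that $|d|_0=\|d\|$.

Call a vector *split* if it is the sum of a vector with $\|\cdot\|_\infty\lesssim1$ and a vector with $\|\cdot\|\lesssim\sqrt K$. Finally, let $h_i:=\operatorname{tr}D^2\Psi_i(0)$, so that $|h_i|\le C\kappa_i$.

**Lemma 3.4.** W.h.p., $|\det J|\ge(n/C)^{n/2}$, and
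$$n|\langle g_0,d\rangle|\lesssim\|d\|+n^{-1/2}\|J_{\mathcal I'}d\|\tag{3.10}$$
for all $d$ and all index sets $\mathcal I'$ of size at least $n/3$. Moreover, w.h.p. the following hold for all $1\le t\le T$.

(i) $\mathcal K$ is nonsingular, and $|\mathcal K^{-1}\phi|\lesssim|\phi|_*/K$.

(ii) $\|d\|\lesssim|d|$, $\operatorname{tr}(\lambda R^{-1})\lesssim K$, and $|e_0|_*\lesssim\varepsilon\theta$.

(iii) If $|d|\le1$, then $Gd$ is split. This also holds for $t=0$.

(iv) If $|y|\le1$, then $y$ is split and $|\langle h_{\mathcal I},y\rangle|\lesssim\sqrt{nK}$.

*Proof.* W.h.p. the matrix with rows $g_{(i,i)}$ has norm at most $3\sqrt n$. By Lemma 3.2, $\|\sigma_{\mathcal I'}\|\ge n^{3/2}/C$. The formula for the rows of $J$ then gives (3.10), and also $\|J\|\le Cn$.

Let $Z$ be the restriction of $J$ to $w^\perp$. It is a standard Gaussian $n\times(n-1)$ matrix, independent of $\sigma$ and of $Jw$. Order its rows by increasing $\kappa_i$. Apply Lemma 3.1(i), with $\delta=1/\ell$, to the first $j$ rows for every $j<n$. The failure probabilities sum to $o(1)$, and interlacing gives
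$$s_j(Z_{\mathcal I})\gtrsim(n-j)/\sqrt n,\qquad j\le\min\{n-k_t,\,n-1\}.\tag{3.11}$$

In suitable orthonormal bases,
$$J=\begin{pmatrix}\|Jw\|&z^T\\0&Z'\end{pmatrix},$$
where $z$ and $Z'$ are standard Gaussian. W.h.p. $\|Jw\|\ge n/C$, $\|z\|\le2\sqrt n$ and $\|Z'^{-1}\|\lesssim\sqrt n$. Hence $\|J^{-1}\|\lesssim\sqrt n$. Further, $|\det Z'|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_{n-1}$. Its logarithm has mean $\frac12\log n!+O(\ell)$ and variance $O(\ell)$, which proves the determinant bound.

By (3.11) when $k_t\ge1$, and by the bound on $J^{-1}$ when $k_t=0$, we have $L\gtrsim\lambda I$ and $R\gtrsim\lambda I$. Operator monotonicity of the square root and (3.11) then give
$$L\gtrsim L':=(Z_{\mathcal I}Z_{\mathcal I}^T)^{1/2}+\lambda I,\qquad\operatorname{tr}(\lambda L'^{-1})\lesssim K.\tag{3.12}$$

(i) The solution of $\mathcal K(d,y)=(a,b)$ is
$$d=K^{-1}\Pi a+J_{\mathcal I}^+b,\qquad y=(J_{\mathcal I}^+)^Ta-KL^{-2}b.$$
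Use the singular vector bases of $J_{\mathcal I}$ and the identity $K^2=n\lambda^2$. The four terms have norms at most $|a|_*/K$, $|b|_*/K$, $|a|_*/K$ and $\lambda\|L^{-1}\|\,|b|_*/K$, respectively.

(ii) The first two bounds follow from $R\gtrsim\lambda I$ and (3.12). Let $e_\perp$ be the component of $e_0$ in $w^\perp$. Given $\sigma$, the law of $J$ is invariant under right rotations fixing $w$. Hence
$$\mathbb E\big[\,|e_\perp|_*^2/\operatorname{tr}(\lambda R^{-1})\big]\le\varepsilon^2/(n-1).$$
Markov's inequality gives $|e_\perp|_*\lesssim\varepsilon\theta$ at all $T=O(\ell)$ levels. If $|d|\le1$, then $\|J_{\mathcal I}d\|^2\le\lambda\|J\|\lesssim nK$. So (3.10) gives $|\langle w,d\rangle|\lesssim\theta$, that is, $|w|_*\lesssim\theta$.

(iii) Condition on $\sigma$. Let $\mathcal D$ be the space of diagonal matrices supported on $\mathcal I$ and orthogonal to $\Sigma$. Write the matrix component of $G$ as $J'+\Gamma$, where $J'$ takes values in $\mathcal D$ and $\Gamma$ takes values in $\mathcal D^\perp$. These two maps are independent.

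The map $J'$ is $J_{\mathcal I}$ followed by the projection onto $\sigma_{\mathcal I}^\perp$. By operator monotonicity and interlacing,
$$R\gtrsim R':=(J'^TJ')^{1/2}+\lambda I,\qquad\operatorname{tr}(\lambda R'^{-1})\lesssim K.$$
Thus $|d|\le1$ implies $d=E\eta$ with $\|\eta\|\lesssim1$, where $E:=(\lambda R'^{-1})^{1/2}$. This matrix is independent of $\Gamma$, with $\|E\|\le1$ and $\|E\|_F\lesssim\sqrt K$.

For a fixed unit vector $a$, Lemma 3.1(ii) gives $\|E\Gamma^Ta\|\le\|E\|_F+\ell\sqrt K$ with failure probability at most $2e^{-\ell^2K/C}$. Take a union bound over $1/2$-nets of all coordinate spheres with $K$ coordinates. These nets have at most $(5mn)^K$ points in total. It follows that any $K$ entries of $\Gamma d$ have Euclidean norm $\lesssim\sqrt K$, uniformly over $|d|\le1$. Removing the $K$ largest entries leaves entries of size $\lesssim1$, so $\Gamma d$ is split.

Finally, $\|J'd\|^2\lesssim\lambda\|J'\|\lesssim K$ and $|\langle g_0,d\rangle|\lesssim1$. For $t=0$, take $\mathcal D=\{0\}$ and $E=I$.

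(iv) Write $L'=O\Lambda O^T$, with $O$ Haar distributed and independent of $(\Lambda,\sigma)$. By (3.12), $|y|\le1$ implies $y=\Gamma E\eta$ with $\|\eta\|\lesssim1$, where now
$$\Gamma:=\sqrt{n-k_t}\,O,\qquad E:=(\lambda\Lambda^{-1})^{1/2}.$$
The argument of (iii) applies. The bound on $\langle h_{\mathcal I},y\rangle$ follows by also taking $a$ parallel to $h_{\mathcal I}$. ∎

For $x\in\mathcal X$ and $y\in\mathbb R^{\mathcal I}$, define at level $t$
$$|x|:=\inf\big\{|d|_t+|d'|_{t-1}+\|\zeta\|_F/\sqrt K:\ x=Gd+Gd'+(0,\zeta)\big\},$$
$$[x]:=|x|+\|x\|_\infty,\qquad[y]:=|y|+\|y\|_\infty.$$
By Lemma 3.4, every $x$ with $|x|\le1$ is split, and
$$[x]\lesssim\sqrt K\,|x|,\qquad[y]\lesssim\sqrt K\,|y|.\tag{3.13}$$

Call $x$ *admissible* if $\|x\|_\infty\le\sqrt K/(64\|\kappa\|)$. This radius is $\gtrsim\theta$. By (3.9), Lemma 3.3 applies at admissible points for all $i\in\mathcal I$. Put
$$H_x(y,\xi,\xi'):=\sum_{i\in\mathcal I}y_i\,D^2\Psi_i(x)[\xi,\xi'].$$
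The next estimate is the key one. It requires entrywise control of only one of the three arguments.

**Lemma 3.5.** W.h.p., for all $1\le t\le T$, all admissible $x$ and all $y,\xi,\xi'$,
$$|H_x(y,\xi,\xi')|\lesssim\sqrt{nK}\,\min\big\{[y]\,|\xi|\,|\xi'|,\ |y|\,|\xi|\,[\xi']\big\}.$$

*Proof.* By homogeneity, assume that $|y|,|\xi|,|\xi'|<1$ and that $\|y\|_\infty\le1$ or $\|\xi'\|_\infty\le1$. Let $\mathcal E$ be the sum of the unit balls of $|\cdot|_t$ and $|\cdot|_{t-1}$ in $\mathbb R^n$. Then $\xi$ and $\xi'$ lie within Euclidean distance $\sqrt K$ of $Gd$ and $Gd'$, with the same zeroth coordinates, for some $d,d'\in\mathcal E$.

Let $\chi$ clip each entry to $[-M,M]$, where $M$ is a sufficiently large power of $\ell$. Put $y^\flat:=\chi(y)$, $\xi^\flat:=\chi(Gd)$ and $\xi'^\flat:=\chi(Gd')$. Denote the remainders by $y^\sharp,\xi^\sharp,\xi'^\sharp$. By Lemma 3.4 they have Euclidean norm $\lesssim\sqrt K$, and $\xi_0^\sharp=\xi_0'^\sharp=0$.

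By (3.5), (3.6) and the Schur test, $|H_x(a,\eta,\eta')|$ is $\lesssim$ each of
$$\|\kappa\|\,\|a\|\,\|\eta\|_\infty\|\eta'\|_\infty,\qquad\|(\kappa_ia_i)_i\|\,\|\eta\|\,\|\eta'\|_\infty,\qquad\kappa_{\max}\|a\|_\infty\|\eta\|\,\|\eta'\|.$$
Here an element of $\mathcal X$ measured in the Euclidean norm must have zeroth coordinate zero. By (3.9), $\|(\kappa_ia_i)_i\|\lesssim\sqrt n$ for both $a=y^\flat$ and $a=y^\sharp$.

Expand $H_x$ into eight terms. Seven of them are $\lesssim\sqrt{nK}$ directly:

- The term $(\sharp,\flat,\flat)$ is covered by the first bound.
- The four terms containing exactly one of $\xi^\sharp,\xi'^\sharp$ are covered by the second.
- The term $(\flat,\sharp,\sharp)$ is covered by the third.
- The term $(\sharp,\sharp,\sharp)$ is covered by the second or third, since $\|\xi'^\sharp\|_\infty\lesssim1$ or $\|y^\sharp\|_\infty\lesssim1$.

In the term $(\flat,\flat,\flat)$, (3.7) lets us replace $x$ by $0$ at a cost $\lesssim\|x\|_\infty\|\kappa\|^2\lesssim\sqrt{nK}$. It remains to bound
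$$F(y,d,d'):=H_0\big(\chi(y),\chi(Gd),\chi(Gd')\big),\qquad|y|\le1,\quad d,d'\in\mathcal E.$$

Condition on $\sigma$ and $J$, assuming the conclusions of Lemma 3.2 and Lemma 3.4(ii), (iv). This fixes the index set of $F$. By (3.8), $F$ involves only the off-diagonal $g_\alpha$, which remain independent and identically distributed. Since $\chi$ is odd,
$$\mathbb EF=\mu(d,d')\,\langle h_{\mathcal I},y-y^\sharp\rangle,\qquad|\mu(d,d')|\le M^2.$$
Thus $|\mathbb EF|\lesssim\sqrt{nK}$ by Lemma 3.4(iv).

Separate the cases $j<i$, $i<j\le n$ and $j>n$ in (3.8). This writes $F$ as at most nine sums of the form
$$\sum_{i,j}\omega_{ij}\,\chi(y_i)\,\chi(\langle g_\alpha,d\rangle)\,\chi(\langle g_{\alpha'},d'\rangle),\qquad\alpha,\alpha'\in\{(i,j),(j,i)\}.$$
Each sum has independent terms. Also $|\omega_{ij}|\le|\sigma_i-\sigma_j|^{-1}$, so $\sum\omega_{ij}^2\le\|\kappa\|^2$.

Symmetrize each centered sum with independent standard Gaussians $\eta_{ij}$. A product of three clipped numbers is $M^2$-Lipschitz in each of them. By Sudakov–Fernique, the expected supremum is at most
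$$CM^2\Big(\mathbb E\sup_{|y|\le1}\sum\eta_{ij}\omega_{ij}y_i+\mathbb E\sup_{d\in\mathcal E}\sum\eta_{ij}\omega_{ij}\langle g_\alpha,d\rangle\Big).$$
The supremum of a linear form over an ellipsoid is a Hilbert norm. By second moments, the first expectation is at most $\|\kappa\|\max_i|\mathbf 1_i|_*$. The second is at most $\|\kappa\|\sum_{s=t-1}^t(\operatorname{tr}\lambda_sR_s^{-1})^{1/2}$. Both are $\lesssim\sqrt{nK}$, by (3.13) and Lemma 3.4(ii).

Since $F$ is odd in $y$, this bounds $\mathbb E\sup|F-\mathbb EF|$. Markov's inequality and a union bound over $t$ finish the proof. ∎

From now on we assume the conclusions of Lemmas 3.2, 3.4 and 3.5. For admissible $x$, define a linear form in $(\xi,b)\in\mathcal X\times\mathbb R^{\mathcal I}$ by
$$\mathcal B(x,x',y)[\xi,b]:=\sum_{i\in\mathcal I}y_i\,D\Psi_i(x)[\xi]+\sum_{i\in\mathcal I}b_i\big(\Psi_i(x)+D\Psi_i(x)[x'-x]\big).$$
Let $\mathcal S(x,x',y):=-\mathcal K^{-1}\phi$, where $\phi$ represents the form $(d,b)\mapsto\mathcal B(x,x',y)[Gd,b]$.

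Step $t$ minimizes $\frac K2\|e-e_0\|^2$ under linear constraints. Let $y_t$ be its Lagrange multiplier, and put $z_t:=(e_t,y_t)$ and $x^t:=Ge_t$. By (3.2), the optimality conditions are
$$z_t=\mathcal K^{-1}(Ke_0,0)+\mathcal S(x^{t-1},x^t,y_t).\tag{3.14}$$
For $t>T$ we use the norms of level $T$.

**Lemma 3.6.** For admissible $x$ and $\bar x$,
$$|\mathcal S(x,x',y)-\mathcal S(x,\bar x',\bar y)|\lesssim\theta^{-1}[x]\,\big(|x'-\bar x'|+|y-\bar y|\big),\tag{3.15}$$
$$|\mathcal S(x,x',y)-\mathcal S(\bar x,x',y)|\lesssim\theta^{-1}|x-\bar x|\,\big([x]+[\bar x]+[x']+[y]\big).\tag{3.16}$$
Moreover, there is a power $Q$ of $\ell$ such that, if $Q[x^{t-1}]\le\theta$, then step $t$ is well defined and
$$|z_t|\le Q\big(\varepsilon\theta+[x^{t-1}]^2/\theta\big).\tag{3.17}$$
For $t\ge T$, one has $|e_t|\le Q[x^{t-1}]^2/\theta$ under the same condition.

*Proof.* We have $\sum_iy_iD\Psi_i(x)[\xi]=\int_0^1H_{sx}(y,\xi,x)\,ds$. The derivative of $\mathcal B$ with respect to $x$, in a direction $\dot x$, is
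$$H_x(y,\xi,\dot x)+H_x(b,\dot x,x'-x).$$
Since $\sqrt{nK}/K=\theta^{-1}$, Lemmas 3.4(i) and 3.5 give (3.15) and (3.16). Taking $\bar x=x'=0$ and $y=0$ in (3.16) gives $|\mathcal S(x,0,0)|\lesssim[x]^2/\theta$.

If $Q$ is large, then $x^{t-1}$ is admissible, and the right side of (3.14) is an affine $1/2$-contraction in $z_t$. The optimality system is therefore nonsingular, so the constraints are linearly independent. Now (3.17) follows from Lemma 3.4(i), (ii). For $t\ge T$ the constraints alone determine $e_t$, so we may replace $e_0$ by $0$ in (3.14) without changing $e_t$. ∎

We can now prove the main theorem. To control the iterates entrywise, we use the leave-one-out method, as applied to iterative algorithms in [9].

**Theorem 3.1.** Let $n\le m\le\gamma n$, and let $A_0,\dots,A_n$ be independent standard Gaussian matrices. Let $c^*$ and $c^0$ be deterministic, with (3.1), and let $\sigma_i^*=\sigma_i(c^*)$. There is a constant $C=C(\gamma)$ such that, if $\eta:=\ell^C\|c^0-c^*\|\le1/2$, then w.h.p. Algorithm 1 is well defined and
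$$\|c^t-c^*\|\le2^{-t/2}\eta\quad(0\le t\le T),\qquad\|c^{T+j}-c^*\|\le\eta^{2^j}\quad(j\ge0).$$
In particular, in Model 1.1 it converges to $c^*$ w.h.p. whenever $\beta\le\frac12n^{-1/2}\ell^{-C}$.

*Proof.* **Step 1: auxiliary sequences.** For each matrix position $\alpha$, let $G^\alpha$ be $G$ with $g_\alpha$ replaced by zero. Run the algorithm from $e_0$ on the resulting problem, with the same sets $\mathcal I_t$. If $\alpha=(i,i)$, always omit equation $i$ and set its multiplier to zero. If a step is not well defined, let it return zero.

Denote the results by $z_t^\alpha=(e_t^\alpha,y_t^\alpha)$, and put $x^{t,\alpha}:=G^\alpha e_t^\alpha$. Since $e_t^\alpha$ is independent of $g_\alpha$, w.h.p.
$$|\langle g_\alpha,e_t^\alpha\rangle|\le\ell\,\|e_t^\alpha\|\qquad\text{for all }\alpha\text{ and }0\le t\le T.\tag{3.18}$$

Suppose that $|e_t|_t\le u$ and $|e_t-e_t^\alpha|_t\le u/\sqrt{K_t}$ for all $\alpha$. We claim that
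$$|x^t-x^{t,\alpha}|\lesssim u/\sqrt{K_t},\qquad[x^t]+[x^{t,\alpha}]\lesssim u\tag{3.19}$$
in the norms of levels $t$ and $t+1$, whenever these levels lie between $1$ and $T$. The first bound follows from (3.18) and
$$x^t-x^{t,\alpha}=G(e_t-e_t^\alpha)+\langle g_\alpha,e_t^\alpha\rangle\mathbf 1_\alpha.$$
By (3.13), it implies $\|x^t-x^{t,\alpha}\|_\infty\lesssim u$. Coordinate $\alpha$ of $x^{t,\alpha}$ vanishes, so every matrix entry of $x^t$ is $\lesssim u$. The zeroth coordinate is at most $\|e_t\|\lesssim u$ in modulus. This proves the second bound.

**Step 2: induction while $K_t$ is large.** Put $\rho_t:=\varepsilon\theta_t$. For a power $P$ of $\ell$, to be chosen, consider the assertion
$$|e_t|_t\le P\rho_t,\qquad\max_\alpha|e_t-e_t^\alpha|_t\le P\rho_t/\sqrt{K_t}.\tag{3.20}$$
It holds for $t=0$. Assume it for $t-1$. In this step the factors hidden in $\lesssim$ do not depend on $P$. We take $\varepsilon$ smaller than a suitable negative power of $\ell$, which may depend on $P$.

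Write $x:=x^{t-1}$ and $\bar x:=x^{t-1,\alpha}$. By (3.19),
$$[x]+[\bar x]\lesssim P\rho,\qquad|x-\bar x|\lesssim P\rho/\sqrt K.$$
So Lemma 3.6 applies, and $|z_t|\lesssim\rho+P^2\varepsilon\rho\lesssim\rho$.

By (3.13), $|G^\alpha d|\lesssim|d|$. The contraction argument of Lemma 3.6 therefore also shows that $J_{\mathcal I}+D\Psi_{\mathcal I}(\bar x)G^\alpha$ has independent rows. Hence every auxiliary step is well defined.

Set
$$u:=\rho+|z_t|+\sqrt K\max_\alpha|z_t-z_t^\alpha|.$$
Then (3.19) holds with this $u$. By (3.13), $\|y_t-y_t^\alpha\|_\infty\lesssim u$. Coordinate $i$ of $y_t^{(i,i)}$ is zero, so $\|y_t\|_\infty\lesssim u$ and $[y_t^\alpha]\lesssim u$.

The auxiliary optimality conditions can be written as
$$z_t^\alpha=\mathcal K^{-1}(Ke_0,0)+\mathcal S(\bar x,x^{t,\alpha},y_t^\alpha)+\mathcal K^{-1}(\mu g_\alpha,\nu\mathbf 1_i),\tag{3.21}$$
where $\mu:=\sum_j[y_t^\alpha]_j\,\partial_\alpha\Psi_j(\bar x)$. The term $\nu\mathbf 1_i$ occurs only if $\alpha=(i,i)$ with $i\in\mathcal I$. In that case
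$$\nu:=[Je_t^\alpha]_i+r_i,\qquad r_j:=\Psi_j(\bar x)+D\Psi_j(\bar x)[x^{t,\alpha}-\bar x].$$

By (3.5), (3.6) and (3.9),
$$|\mu|\lesssim u\,\kappa_{\max}\|\bar x\|_\infty\lesssim P\varepsilon u,\qquad|r_j|\lesssim\kappa_{\max}P\rho\,(P\rho+u)\lesssim P^2\varepsilon u.$$
To bound $\nu$, note that $[Je_t^\alpha]_j=-r_j$ for $j\in\mathcal I\setminus\{i\}$. Thus (3.10) gives
$$\sigma_i|\langle g_0,e_t^\alpha\rangle|\lesssim\|e_t^\alpha\|+P^2\varepsilon u.$$
Together with (3.18), this yields
$$|\nu|\lesssim\|e_t^\alpha\|+P^2\varepsilon u\lesssim\rho+u/\sqrt K+P^2\varepsilon u.$$

Also, (3.13) gives $|g_\alpha|_*\lesssim\sqrt K$ and $|\mathbf 1_i|_*\lesssim\sqrt K$. Subtract (3.21) from (3.14), and apply (3.15), (3.16) and Lemma 3.4(i). We obtain
$$\sqrt K\,|z_t-z_t^\alpha|\lesssim P\varepsilon u+P\varepsilon(P\rho+u)+|\mu|+|\nu|.$$
After enlarging $Q$, independently of $P$, we conclude that
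$$u\le Q\rho+Q\big(P^2\varepsilon+K^{-1/2}\big)u.$$
Choose $P:=2Q$. If $K_t\ge16Q^2$ and $\varepsilon\le1/(4QP^2)$, then $u\le P\rho$. This proves (3.20) for all such $t$.

**Step 3: the remaining steps.** Suppose that $t\le T$, $K_t<16Q^2$ and $|e_{t-1}|_{t-1}\le P\rho_{t-1}$. Now (3.13) alone gives $[x^{t-1}]\lesssim QP\rho_t$. For $\varepsilon$ below a suitable negative power of $\ell$, (3.17) yields $|e_t|_t\le2Q\rho_t=P\rho_t$.

Hence $\|e_t\|\lesssim\varepsilon\theta_t$ for every $t\le T$. Since $\theta_t^2\le3\cdot2^{-t}$, the first assertion follows.

For $t\ge T$ we have $K=1$. By Lemma 3.6 and (3.13), there is a power $Q'$ of $\ell$ such that $a_t:=Q'\sqrt n\,|e_t|$ satisfies $a_{t+1}\le a_t^2$ whenever $a_t\le1$. Since $a_T\le Q'P\varepsilon$, the second assertion follows.

Finally, $\varepsilon\le\beta\sqrt n$ in Model 1.1. ∎

The theorem applies to each initial guess chosen independently of the matrices. It does not assert convergence from all points of a ball simultaneously.

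## 4. Optimality and Comparison

In this section we work in Model 1.1. An *estimator* is a measurable function of $A_0,\dots,A_n$, $\sigma$ and $c^0$, possibly using independent randomness. The limit of an iterative algorithm, set to zero when it does not exist, is an example.

**Theorem 4.1.** There is a constant $C=C(\gamma)$ such that, if $\beta\ge Cn^{-1/2}$, then $\mathbb P(\hat c=c^*)=o(1)$ uniformly over all estimators $\hat c$.

*Proof.* By conditioning, assume that $\hat c$ uses no extra randomness. Call $c\in[0,1]^n$ *regular* if $A(c)$ has simple positive singular values and
$$\|c\|_\infty\ge1/2,\qquad\sigma_1(c)\le C_1n,\qquad|\det f'(c)|\ge(n/C_1)^{n/2}.$$
Regularity depends only on $c$ and the matrices. By Lemmas 3.2 and 3.4, $c^*$ is regular w.h.p. for a suitable $C_1$.

Fix the matrices and $c^0$. Let $\Omega$ be the set of regular $c$ such that the estimator returns $c$ when given the singular values of $A(c)$. The map $c\mapsto(\sigma_i(c))_i$ is injective on $\Omega$. Its image lies in the simplex $C_1n\ge s_1\ge\dots\ge s_n\ge0$. By the area formula,
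$$\operatorname{vol}(\Omega)\,(n/C_1)^{n/2}\le(C_1n)^n/n!.$$
Hence $\operatorname{vol}(\Omega)\le(C_2/\sqrt n)^n$.

Where $\|c^*\|_\infty\ge1/2$, the joint density of $(c^*,c^0)$ is at most $\beta^{-n}$. Also $c^0\in[-\beta,1+\beta]^n$. Integrating gives
$$\mathbb P(\hat c=c^*,\ c^*\text{ regular})\le\left(\frac{C_2(1+2\beta)}{\beta\sqrt n}\right)^n.$$
This is at most $2^{-n}$ if $\beta\ge4C_2/\sqrt n$ and $n$ is large. ∎

We turn to the Cayley-free algorithm. A Cayley transform keeps the approximate singular vectors orthonormal. Without it, one large correction is irreversible.

**Lemma 4.1.** Suppose that $Y+Y^T=V^TV-I$ and $\|V\|\ge3$. Then $\|V(I-Y)\|\ge\|V\|^3/3$.

*Proof.* Let $s:=\|V\|$, with unit left and right singular vectors $u$ and $v$. Then $v^TYv=(s^2-1)/2$. Hence $|u^TV(I-Y)v|=s(s^2-3)/2\ge s^3/3$. ∎

**Theorem 4.2.** There is a constant $C=C(\gamma)$ with the following property. Suppose that $n^{-1}\ell^C\le\beta\le n^{-1/2}\ell^{-C}$, and run [7, Algorithm 2] with $B_0=f'(c^0)^{-1}$. Then w.h.p.
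$$\|\bar c^0-c^*\|\ge\ell\,\|c^0-c^*\|\qquad\text{and}\qquad\|V_k\|\ge3^{9^{k-1}}\quad\text{for all }k\ge1.$$

*Proof.* Condition on $c^*$ and $c^0$. W.h.p. (3.1) holds, and the component of $e_0$ in $w^\perp$ has norm at least $\beta\sqrt n/2$. Then
$$U_*^TA(c^0)V_*=(1+\langle g_0,e_0\rangle)(\Sigma+\delta\,\Xi).$$
Here $\Xi$ is standard Gaussian and independent of $\sigma$, and $\delta$ is within a constant factor of $\beta\sqrt n$.

Put $\sigma^0:=(\sigma_i(c^0))_i$ and $\tilde\sigma:=(u_i(c^0)^TA(c^*)v_i(c^0))_i$.

**Step 1.** We show that w.h.p. $\sigma^0$ and $\tilde\sigma$ are linearly independent and
$$\operatorname{dist}\big(\sigma,\operatorname{span}\{\sigma^0,\tilde\sigma\}\big)\gtrsim\delta^2\sqrt n.\tag{4.1}$$

It suffices to consider the coordinates in $\mathcal I:=\mathcal I_4$, where $\kappa_i\lesssim1$ by (3.9). Put $\mathsf g_i:=\Xi_{ii}$ and $\mathsf q_i:=\frac12D^2\Psi_i(0)[(0,\Xi),(0,\Xi)]$. With $x=(0,\delta\Xi)$, we have $\tilde\sigma_i=\sigma_i+\Psi_i(x)-D\Psi_i(x)[x]$. Since $\|\Xi\|_\infty\le\ell$ w.h.p., Lemma 3.3 gives, on $\mathcal I$,
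$$\tilde\sigma=\sigma-\delta^2\mathsf q',\qquad\frac{\sigma^0}{1+\langle g_0,e_0\rangle}=\tilde\sigma+\delta\,\mathsf g',\tag{4.2}$$
where $\|\mathsf q'-\mathsf q_{\mathcal I}\|_\infty+\|\mathsf g'-\mathsf g_{\mathcal I}\|_\infty\lesssim\delta$.

The three vectors $\sigma_{\mathcal I}/n$, $\mathsf g_{\mathcal I}$ and $\mathsf q_{\mathcal I}$ have norms $\lesssim\sqrt n$. W.h.p. the first has norm $\gtrsim\sqrt n$, and the second has distance $\gtrsim\sqrt n$ from the line spanned by the first.

For the third, condition on $\sigma$ and $\mathsf g$. Let $\mathcal P$ project $\mathbb R^n$ onto the vectors supported on $\mathcal I$ and orthogonal to $\sigma$ and $\mathsf g$. Its corank is at most $n/16+2$. By (3.8),
$$\mathsf q=\sum_{l<n}\xi_l^2\,\frac{\mathbf 1_l-\mathbf 1_{l+1}}{2d_l}+\mathsf r,\qquad\xi_l:=\frac{\Xi_{l,l+1}+\Xi_{l+1,l}}{\sqrt2},$$
where $\mathsf r$ is independent of the $\xi_l$. Thus
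$$\mathbb E\|\mathcal P\mathsf q\|^2\ge\sum_l\frac{\|\mathcal P(\mathbf 1_l-\mathbf 1_{l+1})\|^2}{2d_l^2}.$$
We have $\sum_l\|(I-\mathcal P)(\mathbf 1_l-\mathbf 1_{l+1})\|^2\le4(n/16+2)$. So at least $n/2$ of the numerators are at least $1$. Since $\sum_ld_l\le Cn$, Jensen's inequality gives $\mathbb E\|\mathcal P\mathsf q\|^2\ge n/C$. By Lemma 3.1(iii), $\|\mathcal P\mathsf q\|\gtrsim\sqrt n$ w.h.p.

Gram–Schmidt orthogonalization now shows that the three-column matrix $[\sigma_{\mathcal I}/n,\ \mathsf g_{\mathcal I},\ \mathsf q_{\mathcal I}]$ has smallest singular value $\gtrsim\sqrt n$. If $C$ is large, the same holds with $\mathsf g',\mathsf q'$ in place of $\mathsf g_{\mathcal I},\mathsf q_{\mathcal I}$. By (4.2), this proves the linear independence. It also gives, for all real $a$ and $b$,
$$\|\sigma_{\mathcal I}-a\tilde\sigma_{\mathcal I}-b\,\mathsf g'\|\gtrsim\sqrt n\,\max\{n|1-a|,\ \delta^2|a|\}\ge\tfrac12\delta^2\sqrt n.$$
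This proves (4.1).

**Step 2.** Consider the Gaussian linear map $(a_0,\dots,a_n)\mapsto\sum_ja_jA_j$, and let $\mathcal V:=\operatorname{span}\{(1,c^0),(1,c^*)\}$. Condition on $A(c^0)$ and $A(c^*)$. The restriction of this map to $\mathcal V^\perp$, expressed in the bases $U_0,V_0$, is still standard Gaussian. Let $Z$ be its diagonal part, an $n\times(n-1)$ matrix.

The Newton point exists almost surely. It is determined by $A(c^0)$, $A(c^*)$ and $Z$ through the condition that $U_0^TA(\bar c^0)V_0$ has diagonal $\sigma$. Write
$$(1,\bar c^0)=a(1,c^0)+b(1,c^*)+\zeta,\qquad\zeta\in\mathcal V^\perp.$$
Then $Z\zeta=\sigma-a\sigma^0-b\tilde\sigma$.

Project this equation onto $\{\sigma^0,\tilde\sigma\}^\perp$. We get $Z'\zeta=\varphi$, where $Z'$ is a standard Gaussian $(n-2)\times(n-1)$ matrix. The vector $\varphi$ is fixed, and its norm is the distance in (4.1). Therefore
$$\|\zeta\|^2\ge\varphi^T(Z'Z'^T)^{-1}\varphi.$$
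The right side is distributed as $\|\varphi\|^2/\chi_2^2$. Hence w.h.p.
$$\|\bar c^0-c^*\|\ge\|\zeta\|\gtrsim\delta^2\sqrt n.$$
Since $\varepsilon\le\beta\sqrt n$ and $\beta n\ge\ell^C$, the first assertion follows.

**Step 3.** Condition also on $Z$. Choose $i$ with $d_i\le\ell/\sqrt n$, which is possible by Lemma 3.2, and put $j:=i+1$. In (F2), $W_{ij}$ and $W_{ji}$ are now independent Gaussians of variance $\|\zeta\|^2$. So $[\overline Y_0]_{ij}$ is Gaussian with standard deviation at least
$$\frac{\|\zeta\|}{2d_i}\gtrsim\delta^2n\gtrsim(\beta n)^2.$$
This tends to infinity if $C$ is large. Consequently, w.h.p.
$$\|\overline V_0\|=\|I-\overline Y_0\|\ge|[\overline Y_0]_{ij}|\ge3.$$

By (F3) and Lemma 4.1, each later update at least cubes $\|V\|/\sqrt3$. The matrix $V_k$ is reached after $2k-1$ such updates. Hence $\|V_k\|\ge(\sqrt3)^{3^{2k-1}}\ge3^{9^{k-1}}$. ∎

Theorem 4.2 is consistent with the local cubic convergence proved in [7]. It shows that, with $B_0=f'(c^0)^{-1}$, that algorithm already fails at $\beta=n^{-1}\ell^C$. Algorithm 1 tolerates perturbations larger by a factor of $\sqrt n$, up to logarithms. We have not proved that the Cayley-free algorithm succeeds for all $\beta$ up to order $n^{-1}$.
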